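\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[ruled,norelsize,linesnumbered]{algorithm2e}
\usepackage{microtype}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\reject}{\ell^{\times}}

\newtheorem{prob}{Problem}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}

\title{AI Error Correctors with Learned Projectors and Optimal Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An AI error corrector accepts or rejects the decisions of an existing classifier. Tyukin et al.\ bounded the probabilities of correct acceptance and correct rejection for correctors which threshold a projector chosen independently of the training set. We give bounds for a corrector whose projectors are learned from that same set by an arbitrary rule. We then determine, up to absolute constants, how many wrong and how many correct decisions must be labelled to match both error rates of a best projector within prescribed tolerances. The upper bounds hold for every class of finite Vapnik--Chervonenkis dimension. The matching lower bounds hold for all learning procedures, already for linear projectors in every dimension $d\geq2$. With equal relative tolerances, the logarithmic factors of the classical Neyman--Pearson bounds disappear. With unequal ones, the cost of the stricter tolerance falls from quadratic to nearly linear.
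\end{abstract}

\section{Introduction}

Classifiers built from data make mistakes, and retraining a large model after each mistake is rarely affordable. One alternative is to leave the model untouched and attach a small device, a corrector, which screens its answers \cite{gorban}. A corrector can fail by letting a wrong answer through or by blocking a right one. These failures have different costs, and the amounts of data available on them may differ greatly, so each needs its own guarantee.

Tyukin et al.~\cite[Theorem~1]{tyukin} gave such guarantees with no assumptions on the distribution. Their corrector maps features to the real line by a projector $h$ and rejects below the empirical $\Delta$-quantile of the projected errors. Given $M_-$ wrong and $M_+$ correct decisions, their bounds fall short of $\Delta$ and of the empirical acceptance rate by terms of order $\sqrt{\log M_\pm/M_\pm}$. The theorem requires $h$ to be independent of the training set, a condition which the authors had to abandon in their experiment for lack of data. It also leaves open how the corrector compares with the best one available.

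Much more is known in related settings. For an independent projector, order statistics give exact rejection guarantees \cite{wilks,vovk,tong}. The projector and threshold can be fitted on the same data under a linear discriminant model \cite{wang}. Without a model, the task is Neyman--Pearson classification over a class of finite Vapnik--Chervonenkis (VC) dimension $v$ \cite{cannon,scott}. Suppose that some member of the class has error rates at most $\alpha$ and $\beta$, and that we tolerate $(1+r_-)\alpha$ and $(1+r_+)\beta$. At fixed confidence, the standard analysis by relative uniform deviations asks for sample sizes of order
\begin{equation}\label{eq:classical}
\frac{v\log(e/\alpha)}{\alpha r_-^2}\quad\text{and}\quad\frac{v\log(e/\beta)}{\beta r_+^2}.
\end{equation}
Kalan and Kpotufe \cite{kalan} characterised the rates, up to logarithms, for learners which return a member of the class. For these learners the quadratic dependence on the tolerance is unavoidable whenever $v\geq3$.

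When only the total error matters, the logarithms have recently been removed by Mathiasen, Qian and Zhivotovskiy \cite{mqz}. Hanneke and Shaeiri \cite{hs} obtained optimal rates, also for robust learning, by bagging \cite{breiman,larsen} and a truncated loss. These results bound a sum of the two error rates, and so allow one rate to grow at the expense of the other.

In this work we control the two rates separately, and provide:
\begin{enumerate}
\item acceptance and rejection bounds for projectors learned from the training set by any rule, including a computable bound which involves no notion of dimension;
\item a corrector which, for $r_+\leq r_-$ and with $K=\min\{r_-/r_+,1/\alpha\}$, needs sample sizes only of order
\begin{equation}\label{eq:new}
\frac{v\log(eK)}{\alpha r_-^2}\quad\text{and}\quad\frac{Kv\log(eK)}{\beta r_-^2};
\end{equation}
\item a proof that neither size can be reduced by more than a constant factor, however large the other sample is.
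\end{enumerate}
The sizes \eqref{eq:new} never exceed \eqref{eq:classical}, and the second is smaller by a factor of at least $K/\log(eK)$. The dependence on the confidence level is also determined. To our knowledge, this is the first characterisation of both sample sizes up to absolute constants.

Section~\ref{sec:notation} fixes notation and Section~\ref{sec:problem} formulates the problems. Section~\ref{sec:main} contains the results and their proofs, Section~\ref{sec:example} specialises them to linear projectors, and Section~\ref{sec:conclusion} concludes.

\section{Notation}\label{sec:notation}

We write $(x,y)$ for the Euclidean inner product, $\one_D$ for the indicator of $D$, $[x]_+=\max\{x,0\}$, $g\vee g'=\max\{g,g'\}$, and $Pf=\int f\,dP$. The letters $c,C$ denote positive absolute constants which may change between occurrences. Bounds $v$ on VC dimensions are positive integers. All maps, selections and suprema are assumed to be measurable.

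Logarithms are natural, and $L(x)=\log(e+x)$. The ratio $L(x)/x$ decreases in $x>0$, and
\begin{equation}\label{eq:L}
L(x)\leq L(y)+x/y\qquad(x\geq0,\ y>0).
\end{equation}
The Kullback--Leibler divergence between Bernoulli laws is $\kl(x\|y)$, and
\[
\Psi(x,\eta)=\sup\{y\in[x,1]\,|\,\kl(x\|y)\leq\eta\}.
\]
Since $\kl(x\|y)\geq(y-x)^2/(2y)$ for $y>x$,
\begin{equation}\label{eq:Psi}
\Psi(x,\eta)\leq x+\sqrt{2x\eta}+2\eta.
\end{equation}

\section{Problem Formulation}\label{sec:problem}

The setting is that of \cite{tyukin}. A classifier $F:\mathcal U\to\{\ell_1,\dots,\ell_q\}$ and a feature map $\Phi:\mathcal U\to\Real^d$ are fixed, and a training set $\mathcal S$ of pairs $(u,\ell)$ is drawn independently from an unknown distribution. Each output label is treated separately, so we fix $\ell_j$ and omit the index $j$ elsewhere.

Let $P_+$ be the law of $\Phi(u)$ given $F(u)=\ell_j=\ell$, and $P_-$ its law given $F(u)=\ell_j\neq\ell$. Let $\mathcal S_+$ and $\mathcal S_-$ list the feature vectors of the corresponding elements of $\mathcal S$. We condition throughout on their lengths $M_+,M_-\geq2$. The two lists are then independent i.i.d.\ samples from $P_+$ and $P_-$.

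A \emph{corrector} is a map $a:\Real^d\to[0,1]$. It returns $\ell_j$ with probability $a(\Phi(u))$ and the rejection label $\reject$ otherwise. Its error rates are
\[
R_-(a)=P_-a,\qquad R_+(a)=P_+(1-a).
\]
Thus $1-R_+$ and $1-R_-$ are the probabilities of correct acceptance and correct rejection studied in \cite{tyukin}, conditional on the training set. The role of randomisation is discussed in Section~\ref{sec:discussion}.

A class $\mathcal H$ of projectors $h:\Real^d\to\Real$ generates the class
\[
\G=\{\one_{h>\theta}\,|\,h\in\mathcal H,\ \theta\in\Real\}.
\]
A \emph{training rule} is any map, possibly randomised, from a list of correct and a list of wrong decisions to a function $g:\Real^d\to\{0,1\}$. The basic example fits a projector by any method and then takes $\theta$ to be the empirical $\Delta$-quantile of the projected wrong decisions, as in \cite{tyukin}. We call such a rule \emph{$\Delta$-calibrated}.

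\begin{prob}[Guarantees with learned projectors]\label{prob:one}
Given a training rule, build a corrector from $\mathcal S$ and bound both of its error rates without further data.
\end{prob}

\begin{prob}[Meeting a specification]\label{prob:two}
Let $\alpha,\beta,\delta\in(0,1)$ and $r_-,r_+\in[0,1]$ be given. Find a procedure $\mathcal S\mapsto a$ with the following property. For all $P_-,P_+$ such that some $g^*\in\G$ has $R_-(g^*)\leq\alpha$ and $R_+(g^*)\leq\beta$, with probability at least $1-\delta$,
\begin{equation}\label{eq:goal}
R_-(a)\leq(1+r_-)\alpha,\qquad R_+(a)\leq(1+r_+)\beta.
\end{equation}
\end{prob}

In Problem~\ref{prob:two} we assume $r_+\leq r_-$ and $r_->0$, and read $r_-/0$ as $\infty$. The case $r_+>r_-$ follows by exchanging the two signs and replacing $g,a$ with $1-g,1-a$.

\section{Main Results}\label{sec:main}

Both problems are solved by Algorithm~\ref{alg:main}, which trains a committee on random halves of the data and disregards small minorities of its votes. Theorem~\ref{thm:bounds} covers arbitrary training rules. Theorem~\ref{thm:upper} supplies a rule for Problem~\ref{prob:two}, and Theorem~\ref{thm:lower} shows that it is optimal.

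\subsection{Theory}

A \emph{bag} consists of $s_+=\lfloor M_+/2\rfloor$ entries of $\mathcal S_+$ and $s_-=\lfloor M_-/2\rfloor$ entries of $\mathcal S_-$, drawn uniformly without replacement. We write $\hat P_\pm$ and $\hat R_\pm$ for the empirical measures and error rates on the bag. The symbol $\E_*$ denotes the average over the bag and the randomness of the rule, with $\mathcal S$ held fixed.

\begin{algorithm}
\caption{Trimmed Committee Corrector}\label{alg:main}
\small
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{Samples $\mathcal S_\pm$, a training rule, and $\tau\in(0,1/4]$.}
\BlankLine
Let $g$ be the output of the rule on a random bag\;
Form the vote $p(z)=\E_*g(z)$\;
Set $a(z)=\min\{1,[p(z)-\tau]_+/(1-2\tau)\}$\;
\Output{The corrector $a$.}
\end{algorithm}

The bounds involve two statistics. The first is the mean training error $\bar R_\pm=\E_*\hat R_\pm(g)$. For a $\Delta$-calibrated rule, $\bar R_-\leq1-\Delta$ on every sample.

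The second is a cross-validation estimate. Put $p_-=p$ and $p_+=1-p$. Choose a uniformly random set $J$ of $\lfloor3M_\pm/4\rfloor$ entries of $\mathcal S_\pm$, and define $p^J_\pm$ like $p_\pm$, but with the $s_\pm$ entries from $\mathcal S_\pm$ drawn inside $J$. Let $V_\pm$ be the average of $[p_\pm^J(z)-\tau]_+$ over $J$ and over the entries $z$ of $\mathcal S_\pm$ outside $J$.

\begin{thm}\label{thm:bounds}
Let $a$ be the output of Algorithm~\ref{alg:main} and let $\delta\in(0,1)$. The following holds for each sign.

(a) For every training rule, with probability at least $1-\delta$,
\[
(1-2\tau)R_\pm(a)\leq\Psi\left(V_\pm,\frac{4\log(e/\delta)}{M_\pm}\right).
\]

(b) Suppose that the outputs of the rule lie in a class of VC dimension at most $v$. Then, on the same event, for all $\lambda\in(0,1]$,
\[
(1-2\tau)R_\pm(a)\leq(1+\lambda)\bar R_\pm+C\,\frac{v\Lambda_\pm+\log(1/\delta)}{\lambda M_\pm},
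\]
where $\Lambda_\pm=L(\min\{\lambda/\tau,\lambda^2M_\pm/v\})$.
\end{thm}

{\it Proof of Theorem~\ref{thm:bounds}.} We use two lemmas. The first is a relative deviation bound obtained by the offset method of \cite{lrs,zh}. We prove it in the form needed here.

\begin{lem}\label{lem:dev}
Let $\mathcal F$ be a class of $\{0,1\}$-valued functions of VC dimension at most $v$, let $D$ be a fixed set, and let $\hat P$ be the empirical measure of $s$ independent draws from $P$. For $\lambda\in(0,1]$, let $Z$ be either of
\[
\begin{split}
&\sup_{f\in\mathcal F}\,(P-(1+\lambda)\hat P)(f\one_D),\\
&\sup_{f\in\mathcal F}\,(\hat P-(1+\lambda)P)(f\one_D).
\end{split}
\]
Then
\[
\frac{\lambda s}{9}\,\E Z\leq\log\E e^{\lambda sZ/9}\leq CvL\left(\frac{\lambda^2sP(D)}{v}\right).
\]
\end{lem}

{\it Proof of Lemma~\ref{lem:dev}.} The first inequality is Jensen's. Put $\kappa=\lambda/(2+\lambda)$, so that
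\[
x'-(1+\lambda)x=(1+\lambda/2)\big((x'-x)-\kappa(x'+x)\big).
\]
Replace $P$ by an independent copy of the sample $z_1,\dots,z_s$ using Jensen's inequality, swap the paired points according to independent uniform signs $\xi_i$, and separate the two samples by the Cauchy--Schwarz inequality. This gives
\begin{equation}\label{eq:sym}
\E\exp\left(\frac{\lambda sZ}{(2+\lambda)^2}\right)\leq\E e^{\kappa Y},
\end{equation}
where $Y=\sup_f\sum_{i:z_i\in D}f(z_i)(\xi_i-\kappa)$.

Condition on the sample, let $n$ be the number of its entries in $D$, and view each $f$ as a vector in $\{0,1\}^n$. By Haussler's packing theorem \cite{haussler}, for every $k>0$ these vectors have a cover of Hamming radius $k$ consisting of at most $e(v+1)(2e\max\{1,n/k\})^v$ of them. Take such covers $\mathcal N_l$ at the radii $k_l=4^{-l}v/\kappa^2$, $l\geq0$. Then
\[
\log|\mathcal N_l|\leq C(l+1)vL(\kappa^2n/v).
\]
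Let $\pi_lf$ be a point of $\mathcal N_l$ nearest to $f$. Since $\pi_lf=f$ once $k_l<1$, we have $Y\leq\kappa k_0+\sum_{l\geq0}Y_l$, with finitely many nonzero terms
\[
\begin{split}
Y_0&=\max_{f\in\mathcal N_0}\textstyle\sum_if_i(\xi_i-\kappa),\\
Y_l&=\max_f\,(\pi_lf-\pi_{l-1}f,\xi),\quad l\geq1.
\end{split}
\]
Each difference in $Y_l$ has at most $5k_l$ nonzero entries. The inequality $\cosh x\leq e^{x^2/2}$ therefore gives
\[
\E_\xi e^{2\kappa Y_0}\leq|\mathcal N_0|,\qquad
\E_\xi e^{2^{l+1}\kappa Y_l}\leq|\mathcal N_l||\mathcal N_{l-1}|e^{10v}.
\]
H\"older's inequality with exponents $2^{l+1}$ now yields $\E_\xi e^{\kappa Y}\leq(e+\kappa^2n/v)^Q$ for a fixed positive integer $Q\leq Cv$.

Expanding the power of the binomial count $n$ shows that $\E n^Q\leq(sP(D)+Q)^Q$. By Minkowski's inequality,
\[
\E e^{\kappa Y}\leq\big(e+C+\lambda^2sP(D)/v\big)^Q.
\]
As $(2+\lambda)^2\leq9$, the lemma follows from \eqref{eq:sym} and Jensen's inequality. $\square$

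The second lemma concerns a single sample. Its first part averages hold-out bounds over splits, an idea found in \cite{bkl,cornec}. Its second part compares errors inside and outside a bag, following \cite{mqz}, for the truncated loss used in \cite{hs}. The remainder in \cite{hs} has order $v/(\tau M)$. We need the dependence on $1/\tau$ to be logarithmic, because $\tau$ will be dictated by the other error rate.

\begin{lem}\label{lem:bag}
Let $z_1,\dots,z_M$, $M\geq2$, be independent draws from $P$. Let a randomised rule map a bag of $s=\lfloor M/2\rfloor$ of them to a $\{0,1\}$-valued function $f$. Put $p=\E_*f$ and $\bar R=\E_*\hat Pf$, and define $p^J$, $V$ and $\Lambda$ as above. With probability at least $1-\delta$,
\begin{equation}\label{eq:cv}
P[p-\tau]_+\leq\Psi\big(V,4\log(e/\delta)/M\big).
\end{equation}
If $f$ always lies in a class of VC dimension at most $v$, then on this event, for all $\lambda\in(0,1]$,
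\begin{equation}\label{eq:bag}
P[p-\tau]_+\leq(1+\lambda)\bar R+C\,\frac{v\Lambda+\log(1/\delta)}{\lambda M}.
\end{equation}
\end{lem}

{\it Proof of Lemma~\ref{lem:bag}.} Let $m=\lfloor3M/4\rfloor$ and $n=M-m\geq M/4$. For an index set $J$ of size $m$, let $y_J=P[p^J-\tau]_+$, and let $x_J$ be the average of $[p^J(z_i)-\tau]_+$ over $i\notin J$. The function
\[
\kl_+(x\|y)=\min_{x\leq x'\leq1}\kl(x'\|y)
\]
is jointly convex, and equals $\kl(x\|y)$ for $x<y$ and zero otherwise. Put $X_J=n\,\kl_+(x_J\|y_J)$.

Given the entries in $J$, the variable $x_J$ averages $n$ independent $[0,1]$-valued variables of mean $y_J$. The Chernoff--Hoeffding bound \cite[Theorem~1]{hoeffding} gives $\Prob(X_J>\eta)\leq e^{-\eta}$ for all $\eta\geq0$. Hence, as for geometric means of $p$-values \cite{vw},
\[
\Prob(\E_JX_J>\eta+1)\leq\E_J\E[X_J-\eta]_+\leq e^{-\eta}.
\]
Take $\eta=\log(1/\delta)$. Since $\E_Jx_J=V$, convexity gives $n\,\kl_+(V\|\E_Jy_J)\leq\log(e/\delta)$ with probability at least $1-\delta$. Since $\E_Jp^J=p$, it also gives $P[p-\tau]_+\leq\E_Jy_J$. This proves \eqref{eq:cv}.

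Next we show that, for every sample and every $\lambda\in(0,1]$,
\begin{equation}\label{eq:V}
V\leq(1+\lambda)\bar R+Cv\Lambda/(\lambda M).
\end{equation}
Fix a set $U$ of $t=m+1$ indices, draw the bag $I$ inside $U$, and view $f$ as a function on $U$. Put
\[
\omega_i=p^{U\setminus\{i\}}(z_i)=\E[f(i)\,|\,i\notin I]
\]
and $D=\{i\in U\,|\,\omega_i>\tau\}$. The set $D$ does not depend on $I$. Let $\mu,\mu_{\rm in},\mu_{\rm out}$ be the uniform measures on $U$, $I$ and $U\setminus I$. Then
\begin{equation}\label{eq:loo}
\frac1t\sum_{i\in U}[\omega_i-\tau]_+=\E\mu_{\rm out}(f\one_D)-\tau\mu(D).
\end{equation}
With $\sigma=1-s/t\geq1/3$ we have $\mu=(1-\sigma)\mu_{\rm in}+\sigma\mu_{\rm out}$, and so
\begin{equation}\label{eq:inout}
\mu_{\rm out}-(1+\lambda)\mu_{\rm in}=\sigma^{-1}\big(\mu-(1+\sigma\lambda)\mu_{\rm in}\big).
\end{equation}

The bound on $\E Z$ in Lemma~\ref{lem:dev} remains valid for $P=\mu$ and $\hat P=\mu_{\rm in}$, by Hoeffding's comparison of sampling schemes \cite{hoeffding}. Indeed, draw $s$ indices with replacement and complete their distinct values at random to a set $I$ of size $s$. By symmetry, $I$ is uniform, and the empirical measure of the draws has conditional mean $\mu_{\rm in}$ given $I$. Since $Z$ is convex in $\hat P$, Jensen's inequality applies.

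Put $x=\lambda^2s\mu(D)/v$. By \eqref{eq:inout} and Lemma~\ref{lem:dev} with parameter $\sigma\lambda$, the expression \eqref{eq:loo} is at most
\[
(1+\lambda)\E\mu_{\rm in}f+\frac{v}{\lambda s}\left(C_0L(x)-\frac{\tau x}{\lambda}\right)
\]
for an absolute constant $C_0$. The bracket is at most $C_0L(C_0\lambda/\tau)$ by \eqref{eq:L}. It is also at most $C_0L(\lambda^2M/v)$. Thus it is at most $C\Lambda$. Averaging over a uniformly random $U$ turns \eqref{eq:loo} into $V$ and $\E\mu_{\rm in}f$ into $\bar R$. As $s\geq M/3$, this proves \eqref{eq:V}.

Finally, \eqref{eq:Psi} gives $\Psi(V,\eta)\leq(1+\lambda/3)V+4\eta/\lambda$. Apply \eqref{eq:V} with $\lambda/3$ and use $(1+\lambda/3)^2\leq1+\lambda$ to obtain \eqref{eq:bag}. $\square$

{\it Proof of Theorem~\ref{thm:bounds} continued.} The definition of $a$ implies
\begin{equation}\label{eq:clip}
a\leq\frac{[p-\tau]_+}{1-2\tau},\qquad1-a\leq\frac{[1-p-\tau]_+}{1-2\tau}.
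\end{equation}
To bound $R_-$, condition on $\mathcal S_+$, regard the draw from $\mathcal S_+$ as part of the randomness of the rule, and apply Lemma~\ref{lem:bag} to $\mathcal S_-$ with $f=g$. To bound $R_+$, exchange the samples and take $f=1-g$. $\square$

\medskip
We turn to Problem~\ref{prob:two}. The budget in \eqref{eq:new} can be too small even to estimate $R_+(g^*)$ to relative precision $r_+$. The following rule avoids such estimation by spending some of the tolerance on $R_-$ to lower $R_+$. It adapts the two-step search of Audibert's star algorithm \cite{audibert}; see \cite{bz} for a related use of pairs of classifiers in learning with abstention.

\emph{The union rule} has a parameter $r\in(0,1]$. On a bag, it finds the least integer $k\geq1$ for which the set $\G_k$ of all $g\in\G$ with
\[
\hat R_-(g)\leq(1+kr)\alpha,\qquad\hat R_+(g)\leq(1+kr)\beta
\]
is not empty. It chooses $g_1\in\G_k$ minimising $\hat R_+(g_1)$, and then $g_2\in\G_k$ minimising $\hat R_+(g_1\vee g_2)$. It returns $g_1\vee g_2$ with probability $r$, and $g_1$ otherwise.

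\begin{thm}\label{thm:upper}
Let $\G$ have VC dimension at most $v$, and put
\begin{equation}\label{eq:KT}
K=\min\left\{\frac{r_-}{r_+},\frac1\alpha\right\},\quad T=v\log(eK)+\log\frac1\delta.
\end{equation}
Problem~\ref{prob:two} has a solution whenever
\[
M_-\geq C\,\frac{T}{\alpha r_-^2},\qquad M_+\geq C\,\frac{KT}{\beta r_-^2}.
\]
\end{thm}

{\it Proof of Theorem~\ref{thm:upper}.} Let $r\in(0,1]$ and suppose that
\begin{equation}\label{eq:sizes}
s_-\alpha r^2\geq12T,\qquad s_+\beta r^2\geq12KT.
\end{equation}
Run Algorithm~\ref{alg:main} with the union rule and $\tau=r/(4K)$. We first show that, with probability at least $1-\delta$,
\begin{equation}\label{eq:claim}
R_-(a)\leq(1+C_1r)\alpha,\quad R_+(a)\leq(1+C_1r/K)\beta,
\end{equation}
where $C_1\geq1$ is an absolute constant.

The outputs of the rule are unions of two members of $\G$. These form a class of VC dimension at most $10v$, by Sauer's lemma and $(10e)^2<2^{10}$. Both lemmas will be used with $\lambda=r/3$, for which $(1+\lambda)^2\leq1+r$ and $L(\lambda/\tau)\leq2\log(eK)$.

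\emph{Step 1: atypical bags.} Write $\beta^*=R_+(g^*)\leq\beta$ and
\[
W=\max\left\{\frac{|\hat R_-(g^*)-R_-(g^*)|}{r\alpha},\frac{|\hat R_+(g^*)-\beta^*|}{r\beta}\right\}.
\]
If $W\leq1$, then $k=1$ and $g^*\in\G_1$. Otherwise $k\leq\lceil W\rceil\leq2W$. Unconditionally, a bag consists of two i.i.d.\ samples. Bernstein's inequality and \eqref{eq:sizes} give, for $w\geq1$,
\[
\Prob(W>w)\leq4\exp\left(-\frac{12Tw^2}{2(1+wr/3)}\right)\leq4e^{-4Tw}.
\]
Hence $W'=W\one_{W>1}$ satisfies $\E W'\leq5e^{-4T}\leq\delta/(4K)$. By Markov's inequality, with probability at least $1-\delta/4$,
\begin{equation}\label{eq:atypical}
\E_*W'\leq1/K.
\end{equation}
We work on this event.

\emph{Step 2: accepted errors.} Given the bag, the mean output of the rule is
\[
\bar g=(1-r)g_1+r(g_1\vee g_2).
\]
It satisfies $\hat R_-(\bar g)\leq(1+r)(1+kr)\alpha$. Since $\E_*k\leq1+2\E_*W'\leq3$, we get $\bar R_-\leq(1+7r)\alpha$. Theorem~\ref{thm:bounds}(b) and \eqref{eq:sizes} give the first bound in \eqref{eq:claim}, outside an event of probability $\delta/4$.

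\emph{Step 3: losses and gains on a bag.} Consider the proportions of correct decisions which $\bar g$ loses and gains relative to $g^*$:
\[
\chi=\hat P_+\big(g^*(1-\bar g)\big),\qquad\gamma=\hat P_+\big((1-g^*)\bar g\big).
\]
If $W\leq1$, then $g^*$ competes in both minimisations. Using also $\bar g\geq g_1$, we obtain
\[
\begin{split}
\gamma-\chi&=\hat P_+(g_1-g^*)+r\hat P_+\big((g_1\vee g_2)-g_1\big)\\
&\geq r\hat P_+\big(g^*(1-g_1)\big)\geq r\chi.
\end{split}
\]
If $W>1$, then $\chi\leq\hat R_+(\bar g)\leq(1+2Wr)\beta$, so
\[
\begin{split}
(1+r)\chi-\gamma&=r\chi+\hat R_+(\bar g)-\hat R_+(g^*)\\
&\leq(1+r)(1+2Wr)\beta-\beta^*+Wr\beta\\
&\leq\beta-\beta^*+6Wr\beta.
\end{split}
\]
Combining the two cases with \eqref{eq:atypical} gives
\begin{equation}\label{eq:surplus}
(1+r)\E_*\chi-\E_*\gamma\leq\beta-\beta^*+6r\beta/K.
\end{equation}

\emph{Step 4: losses and gains under $P_+$.} Condition on $\mathcal S_-$ and apply Lemma~\ref{lem:bag} to $f=g^*(1-g)$. As $g^*$ is fixed, these functions lie in a class of VC dimension at most $10v$. By \eqref{eq:sizes}, outside an event of probability $\delta/4$,
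\begin{equation}\label{eq:loss}
P_+[g^*(1-p)-\tau]_+\leq(1+\lambda)\E_*\chi+Cr\beta/K.
\end{equation}

Next let $D=\{g^*=0\}$, so that $P_+(D)\leq\beta$. Let $Z$ be the second supremum of Lemma~\ref{lem:dev}, taken over the class of unions with $\hat P=\hat P_+$. Then
\[
\E_*\gamma\leq(1+\lambda)P_+\big((1-g^*)p\big)+\E_*Z.
\]
By Jensen's inequality, $\E_*Z$ obeys the same exponential moment bound as $Z$. With $x=r^2s_+\beta/v$, Markov's inequality gives, outside an event of probability $\delta/4$,
\[
\E_*Z\leq Cr\beta\,\frac{L(x)}{x}+C\,\frac{\log(4/\delta)}{rs_+}.
\]
By \eqref{eq:sizes}, $x\geq K\log(eK)$, whence $L(x)/x\leq2/K$. The second term is also at most $Cr\beta/K$. Therefore
\begin{equation}\label{eq:gain}
P_+\big((1-g^*)p\big)\geq\frac{\E_*\gamma}{1+\lambda}-Cr\beta/K.
\end{equation}
Pointwise,
\[
[1-p-\tau]_+\leq[g^*(1-p)-\tau]_++(1-g^*)(1-p).
\]
Integrating, and using \eqref{eq:loss}, \eqref{eq:gain} and then \eqref{eq:surplus}, whose right side is nonnegative, we find
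\[
\begin{split}
P_+[1-p-\tau]_+&\leq\beta^*+\frac{(1+r)\E_*\chi-\E_*\gamma}{1+\lambda}+\frac{Cr\beta}{K}\\
&\leq\beta+Cr\beta/K.
\end{split}
\]
Since $1/(1-2\tau)\leq1+r/K$, \eqref{eq:clip} gives the second bound in \eqref{eq:claim}. Four events of probability at most $\delta/4$ have been excluded.

\emph{Step 5: choice of $r$.} Take $r=r_-/(2C_1)$. Then \eqref{eq:sizes} follows from the hypothesis of the theorem. If $K=r_-/r_+$, then \eqref{eq:claim} implies \eqref{eq:goal}. Otherwise $K=1/\alpha$, and we return $a'=y+(1-y)a$ with $y=\alpha r_-/2$. By \eqref{eq:claim},
\[
\begin{split}
R_-(a')&\leq y+(1+r_-/2)\alpha=(1+r_-)\alpha,\\
R_+(a')&\leq(1-y)(1+y)\beta\leq\beta.
\end{split}
\]
So \eqref{eq:goal} holds in this case too. $\square$

\begin{thm}\label{thm:lower}
Let $\mathcal H$ consist of the linear maps $\Real^d\to\Real$, $d\geq2$, and define $K,T$ by \eqref{eq:KT} with $v=d+1$, the VC dimension of $\G$. Suppose that $\alpha,\beta,\delta\leq1/8$ and $r_-\leq1/20$. If any procedure, possibly randomised, solves Problem~\ref{prob:two} with sample sizes $M_-,M_+$, then
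\[
M_-\geq c\,\frac{T}{\alpha r_-^2}\quad\text{and}\quad M_+\geq c\,\frac{KT}{\beta r_-^2}.
\]
\end{thm}

{\it Proof of Theorem~\ref{thm:lower}.} Put $r=r_-$, $\rho=20r\leq1$, and
\[
k=\lfloor d/2\rfloor,\quad N=\max\{2,\lfloor K/4\rfloor\},\quad w=\frac{\beta}{N-1}.
\]
Then $K/12\leq N-1\leq K$, $N\alpha\leq1/4$ and $r_+(N-1)\leq r$.

In the $l$-th of $k$ orthogonal coordinate planes, choose distinct unit vectors $x_{l,1},\dots,x_{l,N}$ in the open positive quadrant. For $\vartheta\in\{1,\dots,N\}^k$, call the points $x_{l,\vartheta_l}$ \emph{special} and the others \emph{ordinary}. The projector $h(z)=(z,\sum_lx_{l,\vartheta_l})$ equals $1$ at special points and exceeds $1$ at $o=(1,1,0,\dots,0)$. It is less than $1$ at ordinary points and at the origin. Hence, among all these points, some $g_\vartheta\in\G$ accepts exactly $o$ and the special ones.

We use two families of pairs of distributions indexed by $\vartheta$. The table gives the mass of each point, multiplied by $k$.
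\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
Family & Law & Special & Ordinary\\
\hline
I & $P_-$ & $\alpha$ & $(1+\rho)\alpha$\\
 & $P_+$ & $w$ & $w$\\
\hline
II & $P_-$ & $\alpha$ & $\alpha$\\
 & $P_+$ & $(1+\rho)w$ & $w$\\
\hline
\end{tabular}
\end{center}
Each row accounts for a total mass of at most $1/2$, which does not depend on $\vartheta$. The rest of $P_-$ is placed at the origin and the rest of $P_+$ at $o$. In both families, $R_-(g_\vartheta)=\alpha$ and $R_+(g_\vartheta)=\beta$.

For a corrector $a$, put
\[
b_1=\frac1k\sum_{x\ \rm special}(1-a(x)),\qquad b_2=\frac1k\sum_{x\ \rm ordinary}a(x).
\]
The requirements \eqref{eq:goal} imply
\[
\begin{split}
\text{I:}\quad&(1+\rho)b_2-b_1\leq r,\quad b_1-b_2\leq r_+(N-1)\leq r,\\
\text{II:}\quad&b_2-b_1\leq r,\quad(1+\rho)b_1-b_2\leq r_+(N-1)\leq r.
\end{split}
\]
Adding the two inequalities of either line shows that one of $b_1,b_2$ is at most $2r/\rho=1/10$. The other exceeds it by at most $r$. Thus $b_1+b_2\leq1/4$.

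Let $\hat\vartheta_l$ maximise $a(x_{l,i})$ over $i$. Every $l$ with $\hat\vartheta_l\neq\vartheta_l$ contributes at least $1/k$ to $b_1+b_2$. Hence, under $\vartheta$, the event $E_\vartheta$ that $\hat\vartheta$ and $\vartheta$ agree in at least $3k/4$ coordinates has probability at least $1-\delta$.

In each family only one of the two laws depends on $\vartheta$. Changing one coordinate of $\vartheta$ swaps two masses $m/k$ and $(1+\rho)m/k$, where $m=\alpha$ or $m=w$. This contributes $(m/k)\rho\log(1+\rho)\leq m\rho^2/k$ to the divergence. The divergence between the laws of the data under any two parameters is therefore at most
\[
B=M_-\alpha\rho^2\ \text{ in I},\qquad B=M_+w\rho^2\ \text{ in II}.
\]

If $\vartheta$ and $\vartheta'$ differ in every coordinate, then $E_\vartheta$ and $E_{\vartheta'}$ are disjoint. The data processing inequality gives
\[
B\geq\kl(1-\delta\|\delta)\geq\tfrac12\log(1/\delta)\geq\log2.
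\]
For Fano's argument, let $\vartheta$ be uniform. If the data are generated from a fixed parameter, independently of $\vartheta$, the number of agreements is binomial with parameters $k$ and $1/N$. Then $E_\vartheta$ has probability at most $\exp(-k\,\kl(3/4\|1/N))\leq N^{-k/6}$. Here we used $\kl(3/4\|1/2)>0.13$ and, for $N\geq3$, $\kl(3/4\|1/N)\geq\frac34\log N-0.57$. Comparing with data generated from $\vartheta$ itself, data processing gives
\[
B\geq\tfrac16(1-\delta)k\log N-\log2.
\]
Since $k\geq v/4$ and $\log(eK)\leq7\log N$, the two bounds on $B$ imply $B\geq cT$. Substituting $\rho=20r_-$ and $w\leq12\beta/K$ proves both claims. $\square$

\subsection{Discussion}\label{sec:discussion}

\subsubsection{Comparison with a fixed projector}
Take any $\Delta$-calibrated rule, put $\eta=(v+\log(1/\delta))/M_-$, and let $\tau=\lambda=\min\{1/4,\sqrt{\eta/(1-\Delta)}\}$. Theorem~\ref{thm:bounds}(b) gives the \emph{a priori} guarantee
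\[
1-R_-(a)\geq\Delta-C\big(\sqrt{(1-\Delta)\eta}+\eta\big),
\]
although the projectors and thresholds were fitted on the same data.

A projector fixed in advance is the case $v=1$. With $\tau\leq\min_\pm M_\pm^{-1/2}$ and $\lambda=M_\pm^{-1/2}$, both bounds lose only $O(M_\pm^{-1/2})$, compared with $\sqrt{\log M_\pm/M_\pm}$ in \cite{tyukin}. Integrating over $\delta$ gives the same order on average over $\mathcal S$. In this special case the exact bounds of \cite{wilks,vovk,tong} remain preferable numerically. We have not optimised $C$, and the statement intended for numerical use is Theorem~\ref{thm:bounds}(a).

\subsubsection{Computing the corrector}
A finite committee suffices. Let $\tau\leq1/8$, let $\tilde p$ average the outputs on $n$ independent bags, and trim at $2\tau$. Then
\[
[\tilde p-2\tau]_+\leq[p-\tau]_++\one_{|\tilde p-p|>\tau},
\]
and likewise for $1-\tilde p$. By the inequalities of Hoeffding and Markov, the last term has $P_\pm$-mean at most $1/M_\pm$ with probability $1-\delta$ once $n\geq\log(2M_\pm/\delta)/(2\tau^2)$. The bounds therefore persist with $1-4\tau$ in place of $1-2\tau$, an extra term $1/M_\pm$, and confidence $1-2\delta$. The union rule requires empirical minimisation over $\G$, and we make no claim about its running time.

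\subsubsection{The role of randomisation}
If $P_\pm$ have no atoms, the random choices can be made once, at design time. Take a grid whose cells have mass at most $\varepsilon$ under both laws, attach an independent uniform number from $[0,1]$ to each cell, and accept $z$ if the number of its cell is below $a(z)$. The error rates of this deterministic map have means $R_\pm(a)$ and variances at most $\varepsilon$.

With atoms, randomisation is needed for the optimal rate. Take family I with $d=2$, $r_+=r_-=r$ and $N=\lfloor\min\{1/r,1/(4\alpha)\}\rfloor$. For a $\{0,1\}$-valued corrector satisfying \eqref{eq:goal}, the numbers $b_1,b_2$ are integers with $b_1-b_2<1$ and $(1+\rho)b_2-b_1\leq r$. Both must vanish. The proof of Theorem~\ref{thm:lower} then gives $M_-\geq c\log N/(\alpha r^2)$, whereas Theorem~\ref{thm:upper} has no factor $\log N$.

\section{Example: correctors with linear projectors}\label{sec:example}

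This example is analytical; no new experiments are reported.

\subsection{Fisher discriminants}
The pottery correctors of \cite{tyukin} compute principal components, a Fisher discriminant and a quantile from one training set. These steps form a $\Delta$-calibrated rule, so Theorem~\ref{thm:bounds} applies when they are repeated on each bag. Part (a) is unaffected by the feature dimension $d=512$.

For instance, the largest set of errors there has $M_-=1562$. With $\delta=0.05$ and $\tau=0.01$, a hypothetical value $V_-=0.04$ would certify $R_-(a)<0.077$. The bound reported for that class in \cite{tyukin} is $0.09$, and it rests on an independence assumption which the experiment does not satisfy.

\subsection{Planning the labelling effort}
For linear projectors, in the range of Theorem~\ref{thm:lower}, Theorems~\ref{thm:upper} and~\ref{thm:lower} give the necessary and sufficient sizes in Table~\ref{tab:sizes}. As $r_+$ decreases from $r_-$, the number of wrong decisions to be labelled grows logarithmically, and the number of correct ones grows nearly linearly in $1/r_+$. Below $r_+=\alpha r_-$ neither grows further. In particular, $r_+=0$ is achievable with finitely many data.

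\begin{table}[t]
\renewcommand{\arraystretch}{2.3}
\caption{Optimal sample sizes at fixed confidence, up to constants}
\label{tab:sizes}
\centering
\begin{tabular}{|c|c|c|}
\hline
Tolerances & $M_-$ & $M_+$\\
\hline
$r_+=r_-$ & $\dfrac{d}{\alpha r_-^2}$ & $\dfrac{d}{\beta r_-^2}$\\
$\alpha r_-\leq r_+\leq r_-$ & $\dfrac{d\log(er_-/r_+)}{\alpha r_-^2}$ & $\dfrac{d\log(er_-/r_+)}{\beta r_-r_+}$\\
$0\leq r_+\leq\alpha r_-$ & $\dfrac{d\log(e/\alpha)}{\alpha r_-^2}$ & $\dfrac{d\log(e/\alpha)}{\alpha\beta r_-^2}$\\[4pt]
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}

A trimmed committee allows the projectors of an AI corrector to be learned from the data which set its thresholds, with separate distribution-free guarantees on acceptance and rejection. With the union rule, it meets an attainable specification from the smallest possible numbers of wrong and correct decisions, up to absolute constants. The only logarithm in the dimension term reflects the imbalance between the two tolerances. Sharp constants, relative tolerances above the range of Theorem~\ref{thm:lower}, and the exact sample complexity of deterministic correctors are not settled here.

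\begin{thebibliography}{99}
\bibitem{gorban} A.~N. Gorban, A.~Golubkov, B.~Grechuk, E.~M. Mirkes, and I.~Y. Tyukin, ``Correction of AI systems by linear discriminants: Probabilistic foundations,'' \emph{Information Sciences}, vol.~466, 2018.
\bibitem{tyukin} I.~Y. Tyukin, T.~Tyukina, D.~van Helden, Z.~Zheng, E.~M. Mirkes, O.~J. Sutton, Q.~Zhou, A.~N. Gorban, and P.~Allison, ``Weakly supervised learners for correction of AI errors with provable performance guarantees,'' arXiv:2402.00899, 2024.
\bibitem{wilks} S.~S. Wilks, ``Determination of sample sizes for setting tolerance limits,'' \emph{Ann. Math. Statist.}, vol.~12, 1941.
\bibitem{vovk} V.~Vovk, ``Conditional validity of inductive conformal predictors,'' in \emph{Proc. ACML}, 2012.
\bibitem{tong} X.~Tong, Y.~Feng, and J.~J. Li, ``Neyman--Pearson classification algorithms and NP receiver operating characteristics,'' \emph{Science Advances}, vol.~4, 2018.
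\bibitem{wang} J.~Wang, L.~Xia, Z.~Bao, and X.~Tong, ``Non-splitting Neyman--Pearson classifiers,'' arXiv:2112.00329, 2021.
\bibitem{cannon} A.~Cannon, J.~Howse, D.~Hush, and C.~Scovel, ``Learning with the Neyman--Pearson and min-max criteria,'' Los Alamos National Laboratory, Tech. Rep., 2002.
\bibitem{scott} C.~Scott and R.~Nowak, ``A Neyman--Pearson approach to statistical learning,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, 2005.
\bibitem{kalan} M.~M. Kalan and S.~Kpotufe, ``Distribution-free rates in Neyman--Pearson classification,'' arXiv:2402.09560, 2024.
\bibitem{mqz} M.~E. Mathiasen, J.~Qian, and N.~Zhivotovskiy, ``An optimal agnostic PAC algorithm,'' arXiv:2608.06363, 2026.
\bibitem{hs} S.~Hanneke and A.~Shaeiri, ``Adversarially robust PAC learning with optimal VC rates,'' arXiv:2609.24260, 2026.
\bibitem{breiman} L.~Breiman, ``Bagging predictors,'' \emph{Machine Learning}, vol.~24, 1996.
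\bibitem{larsen} K.~G. Larsen, ``Bagging is an optimal PAC learner,'' in \emph{Proc. COLT}, 2023.
\bibitem{lrs} T.~Liang, A.~Rakhlin, and K.~Sridharan, ``Learning with square loss: Localization through offset Rademacher complexity,'' in \emph{Proc. COLT}, 2015.
\bibitem{zh} N.~Zhivotovskiy and S.~Hanneke, ``Localization of VC classes: Beyond local Rademacher complexities,'' \emph{Theoret. Comput. Sci.}, vol.~742, 2018.
\bibitem{haussler} D.~Haussler, ``Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension,'' \emph{J. Combin. Theory Ser. A}, vol.~69, 1995.
\bibitem{bkl} A.~Blum, A.~Kalai, and J.~Langford, ``Beating the hold-out: Bounds for $k$-fold and progressive cross-validation,'' in \emph{Proc. COLT}, 1999.
\bibitem{cornec} M.~Cornec, ``Estimating subagging by cross-validation,'' arXiv:1011.5142, 2010.
\bibitem{hoeffding} W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, 1963.
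\bibitem{vw} V.~Vovk and R.~Wang, ``Combining $p$-values via averaging,'' \emph{Biometrika}, vol.~107, 2020.
\bibitem{audibert} J.-Y. Audibert, ``Progressive mixture rules are deviation suboptimal,'' in \emph{Proc. NIPS}, 2007.
\bibitem{bz} O.~Bousquet and N.~Zhivotovskiy, ``Fast classification rates without standard margin assumptions,'' \emph{Information and Inference}, vol.~10, 2021.
\end{thebibliography}

\end{document}
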